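\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{\bf Layer-wise Normalized Federated Learning with IID Clients:\\ A Square-Root Law for the Worst-Case Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
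\maketitle

\begin{abstract}
In Fed-LAMB and related methods, each of $n$ clients normalizes its own momentum layer by layer, and the server averages the resulting models. We determine the worst-case speedup of this scheme, up to powers of $\log n$. The setting is that of smooth nonconvex losses and IID clients, with the learning rate, momentum parameter, scaling function and second moment held constant.

Suppose that the gradient noise has a bounded $q$-th moment for some $q>2$ and that the target gradient norm $\eps$ is polynomially small in $n$. We show that $\widetilde O(n^{-1/2}\eps^{-4})$ steps suffice, with no symmetry assumption on the noise. This is tight in unrestricted dimension: with two layers, bounded noise and averaging after every step, no tuning does better. The speedup is thus $\sqrt n$ and not $n$. Under the same conditions, a nearly linear speedup holds if the clients normalize the whole model at once, or if the server normalizes each layer again after every step. If only the variance is bounded, none of the three variants gains more than a constant factor from averaging after every step. The upper bounds rest on a dimension-free comparison between the clients' momenta and a Gaussian with adapted covariance.
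\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ clients train one model without pooling their data \citep{mcmahan}. We study the case where all clients sample from the same distribution $\mathcal X$, so that the problem is
\begin{equation}\label{eq:opt}
\min_{\theta\in\R^d} f(\theta):=\E_{\xi\sim\mathcal X}[F(\theta;\xi)],
\end{equation}
with $f$ smooth and nonconvex. Here the purpose of having many clients is to finish sooner. One client running SGD needs of order $\eps^{-4}$ steps to bring the gradient norm down to $\eps$. With $n$ clients that average their models, $\eps^{-4}/n$ steps suffice for small $\eps$ \citep{yu}. This is called \emph{linear speedup}.

Deep networks are often trained with updates that are normalized separately in each layer \citep{lars,lamb}. \citet{fedlamb} brought this idea to FL with Fed-LAMB and Mime-LAMB. Each client keeps a private momentum $m_i$ and moves layer $\ell$ along a unit vector. Apart from scaling and preconditioning, the averaged model then follows
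\begin{equation}\label{eq:rule}
\bar\theta^\ell\leftarrow\bar\theta^\ell-\frac{\alpha}{n}\sum_{i=1}^n\frac{m_i^\ell}{|m_i^\ell|}.
\end{equation}
A main theoretical claim of that paper is that linear speedup survives normalization. The usual argument does not apply to \eqref{eq:rule}, because averaging unit vectors reduces their variance but leaves their bias. Later work has obtained a speedup by assuming symmetric noise, by averaging before normalizing, or by exchanging momenta (Section~\ref{sec:related}). We ask how much \eqref{eq:rule} itself gains from $n$ clients.

All our results concern IID clients, constant hyper-parameters and a sufficiently small target $\eps$. \textbf{Our contributions} are as follows.
\begin{itemize}
\item If the noise has a bounded moment of some order $q>2$, rule \eqref{eq:rule} has speedup at least of order $\sqrt n/\log^{3/2}n$. This holds for any number of layers and in any dimension. The noise may be skewed, and its law may depend arbitrarily on the model. Local steps are allowed when the sample gradients are Lipschitz.
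\item This is optimal up to logarithms. With two layers, bounded noise and averaging after every step, the worst-case speedup over all dimensions is $O(\sqrt n\log n)$ under the best tuning. The bound applies to Fed-LAMB and Mime-LAMB with a constant scaling function.
\item For $q>2$, two small changes each give a nearly linear speedup. Normalizing the whole model as one layer gives $n/\log^4n$. Normalizing each layer of the average again at the server, after every step, gives $n/\log^7n$.
\item The condition $q>2$ is necessary. Under bounded variance alone, with averaging after every step, all three variants have speedup $O(1)$, even in one dimension.
\end{itemize}

\section{Background and Related Work}\label{sec:related}

\noindent\textbf{Layer-wise and normalized methods.}
LARS \citep{lars} and LAMB \citep{lamb} normalize the update of each layer. \citet{fedlamb} combine LAMB with the shared second moment of Fed-AMS \citep{fedams} or Mime \citep{mime}. For one machine, \citet{cm} proved that normalized momentum needs $O(\eps^{-4})$ steps, which is optimal under bounded variance \citep{arjevani}. Their argument extends to \eqref{eq:rule} and gives the same bound for every $n$.

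\vspace{0.1in}\noindent\textbf{Normalizing before averaging.}
When every layer is one coordinate, \eqref{eq:rule} averages signs. \citet{bernstein18,bernstein19} show that majority vote benefits from more workers under symmetric unimodal noise. Skewed noise can make sign methods fail \citep{ef}, because they follow a median \citep{chenmedian}. The analysis of Distributed Lion \citep{dlion} assumes a condition on the bias of the signs. \citet{jiang} obtain linear speedup when momenta are averaged before the sign is taken, and weaker rates when clients send randomized signs.

For heterogeneous clients, \citet{fedmuon} show that averaged normalized updates need not converge, and they restore linear speedup by exchanging momenta as control variates. Their example is the reason we assume IID data. \citet{suda} argue that local normalization prevents linear speedup, using an example in which the useful component of the averaged direction does not depend on $n$. Our upper bounds are consistent with that example, since the gain comes from retuning $\alpha$ and $\beta$ as $n$ grows. We know of no earlier speedup theorem for the unmodified rule \eqref{eq:rule} that holds under moment conditions alone.

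\vspace{0.1in}\noindent\textbf{Techniques.}
Local averaging makes noise nearly Gaussian, which brings medians close to means. \citet{yin} and \citet{safaryan} use this for mini-batches drawn at one point. A momentum buffer mixes samples whose laws depend on the earlier samples of all clients, so we need a comparison that tolerates this feedback. Lyapunov functions with a convex kinetic energy appear in \citet{maddison} and \citet{lionk}. Our one-layer proof also uses a gradient--momentum cross term, as in hypocoercivity \citep{villani}. The lower bounds borrow the skewed example of \citet{ef}, noise in fresh directions \citep{drori}, and the device of storing past samples in the iterate \citep{schliserman}.

\section{Layer-wise Normalized Federated Learning}

\noindent\textbf{Notations.}
A vector $v\in\R^d$ is split into $h$ layers $v^1,\dots,v^h$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_1=\sum_\ell|v^\ell|$ and $\|v\|_\infty=\max_\ell|v^\ell|$, and we set $0/|0|=0$. Each client takes $N$ steps, and the models are averaged every $T$ steps. A bar denotes an average over clients.

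\begin{algorithm}[h]
\caption{Layer-wise normalized FL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\alpha>0$, $\beta\in[0,1)$, period $T$. Set $\theta_{i,1}=\theta_1$ and $m_{i,0}=0$ for all $i$.
\For{$t=1$ to $N$}
\For{each client $i$ in parallel}
\State Draw a fresh sample $\xi_{i,t}$ and set $m_{i,t}=\beta m_{i,t-1}+(1-\beta)\nabla F(\theta_{i,t};\xi_{i,t})$
\State Set $u_{i,t}^\ell=m_{i,t}^\ell/|m_{i,t}^\ell|$ for each layer $\ell$, and $\theta_{i,t+1}=\theta_{i,t}-\alpha u_{i,t}$
\EndFor
\State If $T$ divides $t$, replace every $\theta_{i,t+1}$ by $\bar\theta_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} communicates only models. It is Fed-LAMB, and also Mime-LAMB, with full participation, no weight decay, a constant scaling function $\phi$, and a second moment that stays at its initial value $\hat v_0$. The last condition holds whenever the squared stochastic gradients are at most $\hat v_0$. Different constants $\phi_\ell$ for different layers amount to rescaling the layers.

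For $T=1$ we also consider the \emph{renormalized variant}, in which the server sets
\[
\theta^\ell_{t+1}=\theta_t^\ell-\alpha\,\bar u_t^\ell/|\bar u_t^\ell| .
\]
It needs no extra communication. For one-coordinate layers it is sign momentum with majority vote \citep{bernstein19}.

\section{Theoretical Analysis}

Table~\ref{tab:not} collects the quantities that appear in the bounds.

\begin{table}[h]
\centering
\begin{tabular}{rcl}
\toprule
$\cG$ & $:=$ & $\frac1N\sum_{t=1}^N\E\|\nabla f(\bar\theta_t)\|_1$, the error\\
$N_0$ & $:=$ & $L\Delta\sigma^2/\eps^4$, the single-client benchmark\\
$a$ & $:=$ & $1-\beta$\\
$\Lambda,\ w$ & $:=$ & $1+\log n$ and $\Lambda^{3/2}/\sqrt n$\\
\bottomrule
\end{tabular}
\caption{Notation. The \emph{speedup} is $N_0$ divided by the number of steps needed for $\cG\le\eps$.}
\label{tab:not}
\end{table}

\begin{assumption}[Smoothness]\label{as:smooth}
We have $f(\theta_1)-\inf f\le\Delta$, and $\|\nabla f(\theta)-\nabla f(\theta')\|_1\le L\|\theta-\theta'\|_\infty$ for all $\theta,\theta'$.
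\end{assumption}

\begin{assumption}[$q$-th moment]\label{as:noise}
All samples are IID and $\E\nabla F(\theta;\xi)=\nabla f(\theta)$. For every $\theta$ and $\ell$,
$\big(\E|\nabla_\ell F(\theta;\xi)-\nabla_\ell f(\theta)|^q\big)^{1/q}\le\sigma_\ell$, where $\sum_\ell\sigma_\ell=\sigma$. The case $q=\infty$ means bounded noise.
\end{assumption}

\begin{assumption}[Used only when $T>1$]\label{as:local}
For all $\theta,\theta',\xi$, we have $\|\nabla F(\theta;\xi)-\nabla F(\theta';\xi)\|_1\le L'\|\theta-\theta'\|_\infty$.
\end{assumption}

Throughout, $c,C,n_0$ are positive absolute constants, and $C_q$ depends only on $q$.

\begin{theo}[Upper bounds]\label{th:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with $2<q<\infty$. Let $n\ge2$ and
\[
0<\eps\le\min\Big\{\sqrt{L\Delta},\ \sigma n^{-\frac{5q-2}{2q-4}}\Big\},\qquad a=\frac{\eps^2}{w^2\sigma^2}.
\]
If $T>1$, suppose also that Assumption~\ref{as:local} holds and that $L'\alpha(T-1)\le\eps/(wn^2)$.
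\begin{enumerate}
\item[(a)] For any $h$, Algorithm~\ref{alg} with $\alpha=a\eps/L$ has $\cG\le C_q\eps$ whenever $N\ge\Lambda^{3/2}N_0/\sqrt n$.
\item[(b)] For $h=1$, Algorithm~\ref{alg} with $\alpha=a\eps/(Lw\Lambda)$ has $\cG\le C_q\eps$ whenever $N\ge\Lambda^4N_0/n$.
\item[(c)] For any $h$, $T=1$ and $n\ge n_0$, the renormalized variant with $\alpha=a\eps/L$ has $\cG\le C_q\Lambda\eps$ whenever $N\ge\Lambda^3N_0/n$.
\end{enumerate}
\end{theo}

\begin{theo}[Lower bounds]\label{th:lower}
Let $T=1$ and $0<\eps\le c\sqrt{L\Delta}$. Fix any $\alpha>0$, $\beta\in[0,1)$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $n\ge n_0$, $\eps\le\sigma/n^2$ and $N\le cN_0/(\Lambda\sqrt n)$. Then there is a two-layer instance of Assumptions~\ref{as:smooth} and~\ref{as:noise}, with $q=\infty$, on which Algorithm~\ref{alg} has $\cG\ge c\eps$. Its dimension may grow with $N$.
\item[(b)] Suppose that $n\ge1$ and $N\le cN_0$. Then there is a one-dimensional instance of Assumptions~\ref{as:smooth} and~\ref{as:noise}, with $q=2$, on which Algorithm~\ref{alg} and the renormalized variant both have $\cG\ge c\eps$.
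\end{enumerate}
\end{theo}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Bounded noise satisfies Assumption~\ref{as:noise} for every $q$, so rescaling $\eps$ by constants gives the following statement.

\begin{coro}[Square-root law]\label{cor}
Fix $2<q<\infty$, $h\ge2$, $n\ge n_0$ and $T=1$. Let $N^\star(\eps)$ be the least $N$ for which some $(\alpha,\beta)$ gives $\cG\le\eps$ for Algorithm~\ref{alg} on all instances of Assumptions~\ref{as:smooth} and~\ref{as:noise}, in all dimensions. For all sufficiently small $\eps$,
\[
\frac{c}{\Lambda}\cdot\frac{L\Delta\sigma^2}{\sqrt n\,\eps^4}\ \le\ N^\star(\eps)\ \le\ C_q\Lambda^{3/2}\cdot\frac{L\Delta\sigma^2}{\sqrt n\,\eps^4}.
\]
\end{coro}

\noindent\textbf{Where the square root comes from:}
The noise in one client's momentum has size $s=\sigma\sqrt a$. For $q>2$ it is nearly Gaussian, and averaging leaves an error of about $s/\sqrt n$. We can therefore afford $s\approx\sqrt n\,\eps$, which makes the memory $1/a$ of the momentum $n$ times shorter than for one client. The price is that the clients' directions mostly cancel, so a noisy layer moves at only $1/\sqrt n$ of its nominal speed. With one layer, a larger $\alpha$ compensates for this. With several layers it cannot, because a noiseless layer still moves at full speed and changes the gradients of the others faster than they can respond. Renormalizing at the server makes the speeds equal again.

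\vspace{0.1in}\noindent\textbf{Fed-LAMB bound in \citet{fedlamb}:}
That paper states a bound of order $1/\sqrt{nR}$ on the squared gradient norm after $R$ rounds. It remarks that the dimension factor can be dropped under a global variance bound. Theorem~\ref{th:lower}(a) rules out this dimension-free form, even with IID data and $T=1$: for large $R$, the squared error can be of order $n^{-1/4}(\Lambda R)^{-1/2}$. The second moment does not help. Our instances have bounded stochastic gradients, and multiplying the loss by a small constant keeps their squares below any given $\hat v_0>0$. This scaling changes neither the trajectory nor $N_0$.

\vspace{0.1in}\noindent\textbf{Communication:}
In parts (a) and (b) of Theorem~\ref{th:upper}, take the smallest permitted $N$ and the largest permitted $T$. The number of rounds is then $O(1+n^2L'\Delta/\eps^2)$. For fixed $n$ this is of order $\sqrt N$, and no momentum is ever transmitted.

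\vspace{0.1in}\noindent\textbf{Limitations:}
The upper bounds do not cover an evolving second moment or a nonconstant $\phi$. We have not optimized the range of $\eps$. One instance in Theorem~\ref{th:lower}(a) uses a noise law that changes abruptly with the model, which the moment assumptions permit. If the noise is instead required to be Lipschitz with a fixed constant, we do not know whether the multi-layer speedup exceeds $\sqrt n$.

\section{Conclusion}

For IID clients whose noise has more than two moments, averaging privately normalized momenta has a provable speedup at small target accuracy. Up to logarithms, the worst-case speedup under layer-wise normalization is $\sqrt n$. Whole-model normalization, or a second normalization at the server, raises it to nearly $n$. Under bounded variance alone there is no worst-case speedup. The exact logarithmic factors, time-varying hyper-parameters, and the case of regular noise remain open.

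\appendix

\section{Upper Bounds}\label{app:upper}

In this appendix, $\lesssim$ hides constants that depend only on $q$. Put
\[
s_\ell=\sigma_\ell\sqrt a,\qquad s=\sum_\ell s_\ell=\eps/w,\qquad H=L\alpha/a .
\]
The bound on $\eps$ gives $a\le n^{-4q/(q-2)}$. In all three parts of Theorem~\ref{th:upper},
\begin{equation}\label{eq:params}
n^{-1/2}\le w\le2,\quad a\le\frac1n,\quad \sigma_\ell a^{1-1/q}\le\frac{s_\ell}{n^2},\quad H\le2s,\quad aN\ge\frac{L\Delta}{2\eps^2}\ge\frac12 .
\end{equation}

Let $g_t=\nabla f(\bar\theta_t)$ and $\zeta_{i,t}=\nabla F(\bar\theta_t;\xi_{i,t})-g_t$. Given the past, the $\zeta_{i,t}$ are centered and IID across clients. Decompose
\[
m_{i,t}=\mu_t+z_{i,t}+e_{i,t},\qquad \mu_t=a\sum_{r\le t}\beta^{t-r}g_r,\qquad z_{i,t}=a\sum_{r\le t}\beta^{t-r}\zeta_{i,r}.
\]
If $T=1$ then $e_{i,t}=0$. Otherwise $\|\theta_{i,t}-\bar\theta_t\|_\infty\le2\alpha(T-1)$, so $\|e_{i,t}\|_1\le2s/n^2$.

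Let $\Sigma_t^\ell$ be the conditional covariance of $\zeta_{1,t}^\ell$, and set $V_t^\ell=\beta^2V_{t-1}^\ell+a^2\Sigma_t^\ell$ with $V_0^\ell=0$. Then $\tr V_t^\ell\le s_\ell^2$ and $\E|z_{i,t}^\ell|^2\le s_\ell^2$.

Smoothness gives $\|\nabla f\|_1^2\le2L(f-\inf f)$ and $\|g_t-g_{t-1}\|_1\le L\alpha$. By induction, $\|g_t-\mu_t\|_1\le\beta^t\|g_1\|_1+H$. Hence
\begin{equation}\label{eq:lag}
\frac1N\sum_{t\le N}\|g_t-\mu_t\|_1\le H+\frac{\sqrt{2L\Delta}}{aN}\le H+3\eps .
\end{equation}

\subsection{Intermediary Lemmas}

For a covariance matrix $V$ and $Y\sim\mathcal N(0,V)$, define the kinetic energy
\[
\Psi(v;V)=\E|v+Y|-\E|Y|\in[0,|v|].
\]
Let $G$ be a standard Gaussian vector independent of everything else, and let $c_0=\sqrt{2/\pi}$. Since $\E_G\cos(\omega\ip Gv)=e^{-\omega^2|v|^2/2}$, we have the classical formula
\begin{equation}\label{eq:fourier}
|v|=c_0\,\E_G\int_0^\infty\big(1-\cos(\omega\ip Gv)\big)\frac{d\omega}{\omega^2}.
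\end{equation}

\begin{lem}\label{lem:psi}
Suppose that $\tr V\le s_\ell^2$.
\begin{enumerate}
\item[(i)] If $\gamma\ge0$ and $V'\succeq\gamma^2V$, then $\Psi(\gamma v;V')\le\gamma\Psi(v;V)$.
\item[(ii)] $\Psi(v;V)\ge c|v|^2/(|v|+\sqrt{\tr V})$.
\item[(iii)] If $|v'|\le2|v|$, then $\Psi(v';V)\le C\Lambda\Psi(v;V)+2s_\ell/n$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=|\ip Gv|$ and $y=(G^\top VG)^{1/2}$. By \eqref{eq:fourier},
\[
\Psi(v;V)=c_0\,\E_G\int_0^\infty(1-\cos\omega x)\,e^{-\omega^2y^2/2}\frac{d\omega}{\omega^2}.
\]
This is nonincreasing in $V$. Also $\Psi(\gamma v;\gamma^2V)=\gamma\Psi(v;V)$, which proves (i).

Restricting to $\omega\le1/(x+y)$ gives $\Psi\ge c\,\E[x^2/(x+y)]\ge c(\E x)^2/(\E x+\E y)$. Since $\E x=c_0|v|$ and $\E y\le\sqrt{\tr V}$, this proves (ii).

Part (iii) is immediate if $|v|\le s_\ell/n$ or $V=0$. Otherwise put $\varsigma=\sqrt{\tr V}\le n|v|$. By the symmetry of $Y$ and the parallelogram law,
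\[
\Psi(v';V)\le\E\big[\sqrt{|Y|^2+|v'|^2}-|Y|\big]\le4|v|\,\E\min\{1,|v|/|Y|\}.
\]
For $r>0$,
\[
\PP(|Y|\le r)\le\sqrt e\,\E e^{-|Y|^2/(2r^2)}=\sqrt e\,\det(I+V/r^2)^{-1/2}\le\sqrt e\,r/\varsigma .
\]
Thus $\E\min\{1,|v|/|Y|\}=\int_0^1\PP(|Y|\le|v|/u)\,du\le C\Lambda|v|/(|v|+\varsigma)$. Now apply (ii).
\end{proof}

The next lemma is the main step. It says that the averaged direction is an approximate subgradient of $\Psi$, although the noise laws depend on the trajectory.

\begin{lem}\label{lem:key}
There are an absolute constant $C_1$ and random variables $b_t^\ell\ge0$, with $\sum_\ell\E b_t^\ell\lesssim s/n^2$, such that simultaneously for all $v$,
\[
\Psi(\mu_t^\ell+v;V_t^\ell)\ \ge\ \Psi(\mu_t^\ell;V_t^\ell)+\ip{\bar u_t^\ell}{v}-C_1w|v|-b_t^\ell .
\]
This holds for Algorithm~\ref{alg} and for the renormalized variant.
\end{lem}

\begin{proof}
Fix $t$ and $\ell$, and drop them from the vectors. Define
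\[
J(v)=\frac1n\sum_i|v+z_i|-\E_Y|v+Y|,\qquad Y\sim\mathcal N(0,V).
\]
Convexity gives $|m_i+v|\ge|m_i|+\ip{u_i}{v}$. Averaging over $i$ yields
\[
\Psi(\mu+v;V)\ge\Psi(\mu;V)+\ip{\bar u}{v}-|J(\mu+v)-J(\mu)|-\frac2n\sum_i|e_i| .
\]
The last term sums to at most $4s/n^2$ over the layers. It therefore suffices to find $b\ge0$ such that
\begin{equation}\label{eq:goal}
|J(v)-J(v')|\le C_1w|v-v'|+b\quad\text{for all }v,v',\qquad \E b\lesssim\tau:=s_\ell/n^2 .
\end{equation}
If $s_\ell=0$ then $J=0$, so assume $s_\ell>0$. By \eqref{eq:fourier},
\begin{equation}\label{eq:J}
J(v)=-c_0\,\E_G\int_0^\infty\operatorname{Re}\big[e^{\ii\omega\ip Gv}D(\omega)\big]\frac{d\omega}{\omega^2},
\qquad
D(\omega)=\frac1n\sum_ie^{\ii\omega\ip G{z_i}}-e^{-\omega^2G^\top VG/2}.
\end{equation}
Since $|D|\le2$, the frequencies $\omega>1/\tau$ contribute at most $2\tau$. Fix $\omega\le1/\tau$.

\smallskip\emph{Step 1: a damped recursion.}
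For $r\le t$, let $y_{i,r}=\omega a\beta^{t-r}\ip G{\zeta^\ell_{i,r}}$. Write $\E_r$ for expectation given $G$ and the samples before step $r$. Set
\[
\nu_r=\E_ry_{1,r}^2,\qquad \chi_r=\E_re^{\ii y_{1,r}},\qquad \rho_r=e^{-\nu_r/2},\qquad
\varphi_r=\frac1n\sum_i\exp\Big(\ii\sum_{j\le r}y_{i,j}\Big).
\]
Then $\varphi_r=\chi_r\varphi_{r-1}+\eta_r$, where $\eta_r$ is an average of $n$ conditionally independent centered terms. Each term has modulus at most $2$ and variance at most
\begin{equation}\label{eq:damp}
\min\{1,\nu_r\}\le3(1-\rho_r).
\end{equation}
Since $D(\omega)=\varphi_t-\prod_{r\le t}\rho_r$, we can write $D(\omega)=S_t+B_t$, where $S_0=B_0=0$ and
\[
S_r=\rho_rS_{r-1}+\eta_r,\qquad B_r=\rho_rB_{r-1}+(\chi_r-\rho_r)\varphi_{r-1}.
\]
Averaging over $G$ as well as the samples, and using \eqref{eq:params}, we have
\begin{equation}\label{eq:mom}
\E\sum_r\nu_r\le\omega^2s_\ell^2\le n^4,\qquad
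\sum_r\E|y_{1,r}|^q\lesssim\omega^q\sigma_\ell^qa^{q-1}\le(\omega\tau)^q .
\end{equation}

\smallskip\emph{Step 2: the bias.}
For any $\delta\in(0,1]$,
\[
|\chi_r-\rho_r|\le C\big(\delta\min\{1,\nu_r\}+\delta^{2-q}\E_r|y_{1,r}|^q\big).
\]
If $\nu_r>1$, this holds because $\E_r|y_{1,r}|^q\ge1$. If $\nu_r\le1$, Taylor's formula bounds the left side by $\E_r\min\{|y_{1,r}|^3,y_{1,r}^2\}+\nu_r^2$. We then split according to whether $|y_{1,r}|\le\delta$, and according to whether $\nu_r\le\delta^2$.

Use \eqref{eq:damp}, the telescoping bound $\sum_r(1-\rho_r)\prod_{j>r}\rho_j\le1$, and \eqref{eq:mom}. They give $\E|B_t|\lesssim\delta+\delta^{2-q}(\omega\tau)^q$. With $\delta=(\omega\tau)^{q/(q-1)}$ we obtain
\begin{equation}\label{eq:bias}
\int_0^{1/\tau}\E|B_t|\frac{d\omega}{\omega^2}\lesssim\int_0^{1/\tau}(\omega\tau)^{q/(q-1)}\frac{d\omega}{\omega^2}=(q-1)\tau .
\end{equation}

\smallskip\emph{Step 3: the fluctuation.}
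The factor $\rho_r\le1$ is predictable, so
\begin{equation}\label{eq:low}
\E|S_t|^2\le\sum_r\E|\eta_r|^2\le\omega^2s_\ell^2/n .
\end{equation}
For larger $\omega$ we use the damping. Let $X_r$ be the real or the imaginary part of $S_r$, and let $\lambda=\sqrt{n\Lambda}/2\le n/2$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the $n$ terms of $\eta_r$. With \eqref{eq:damp}, this gives the first inequality in
\[
\E_r\cosh(\lambda X_r)\le e^{\Lambda(1-\rho_r)}\cosh(\lambda\rho_rX_{r-1})
\le e^{\Lambda(1-\rho_r)}\cosh(\lambda X_{r-1})^{\rho_r}
\le\cosh(\lambda X_{r-1})+(1-\rho_r)e^\Lambda .
\]
The second is the convexity of $\log\cosh$, and the third is the weighted AM--GM inequality. Since $1-\rho_r\le\nu_r$, \eqref{eq:mom} gives $\E\cosh(\lambda X_t)\le1+en^5$. Integrating the resulting exponential tail,
\begin{equation}\label{eq:mid}
\big(\E|S_t|^{4\Lambda}\big)^{1/(4\Lambda)}\le C\Lambda/\lambda\le C\sqrt{\Lambda/n}.
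\end{equation}

\smallskip\emph{Step 4: integrating over frequencies.}
We have $|e^{\ii\omega\ip Gv}-e^{\ii\omega\ip G{v'}}|\le\omega|\ip G{v-v'}|$. By Cauchy--Schwarz in $G$, the contribution of $S_t$ to $J(v)-J(v')$ is at most $W|v-v'|$, where
\[
W=\int_0^{1/\tau}\big(\E_G|S_t|^2\big)^{1/2}\frac{d\omega}{\omega}.
\]
Split this integral at $\omega=1/(n^2s_\ell)$ and apply Minkowski's inequality. By \eqref{eq:low}, the lower part has $L^2$ norm at most $n^{-5/2}$. The upper range has $d\omega/\omega$-measure $4\log n$, so by \eqref{eq:mid} the upper part has $L^{4\Lambda}$ norm at most $Cw$. Markov's inequality gives $\PP(W>C_1w)\le2n^{-4}$.

On the event $W\le C_1w$, \eqref{eq:goal} follows from \eqref{eq:J} and \eqref{eq:bias}. On its complement we use $\sup_v|J(v)|\le\frac1n\sum_i|z_i|+s_\ell$. This bound has $L^2$ norm at most $2s_\ell$, so the complement adds at most $Cs_\ell/n^2$ to $\E b$.
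\end{proof}

Write $\Psi_t^\ell=\Psi(\mu_t^\ell;V_t^\ell)$, $\Psi_t=\sum_\ell\Psi_t^\ell$ and $b_t=\sum_\ell b_t^\ell$. Apply Lemma~\ref{lem:key} first with $v=-\mu_t^\ell$, and then with $v=|\mu_t^\ell|\,\bar u_t^\ell/|\bar u_t^\ell|$ together with Lemma~\ref{lem:psi}(iii). This gives
\begin{align}
\ip{\mu_t^\ell}{\bar u_t^\ell}&\ge\Psi_t^\ell-C_1w|\mu_t^\ell|-b_t^\ell,\label{eq:inner}\\
|\mu_t^\ell|\,|\bar u_t^\ell|&\le C\Lambda\Psi_t^\ell+C_1w|\mu_t^\ell|+b_t^\ell+2s_\ell/n .\label{eq:speed}
\end{align}

\begin{lem}\label{lem:energy}
In parts (a) and (b) of Theorem~\ref{th:upper}, for all $0\le t\le N$,
\begin{equation}\label{eq:energy}
\E[f(\bar\theta_{t+1})-\inf f]+\alpha\sum_{r\le t}\E\Psi_r\lesssim\alpha Nw(\eps+\cG).
\end{equation}
Moreover, $\mathcal M:=\frac1N\sum_{t\le N}\E\|\mu_t\|_1$ satisfies $\mathcal M\le\cG$ and $\mathcal M^2\lesssim\eps(\eps+\cG)$.
\end{lem}

\begin{proof}
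In both parts $\Delta\le\alpha Nw\eps$. Also $s/n\le w\eps$. Smoothness gives
\begin{equation}\label{eq:descent}
f(\bar\theta_{r+1})\le f(\bar\theta_r)-\alpha\ip{g_r}{\bar u_r}+L\alpha^2/2 .
\end{equation}
Let $k=\lceil1/(na)\rceil$ and $\kappa=1-\beta^k$. By \eqref{eq:params}, we have $\kappa\ge1/(2n)$, $L\alpha k\le4s/n$ and $k\le2N$.

For $r\ge k$, put $v_r=\mu_r-\beta^k\mu_{r-k}$. Then $v_r/\kappa$ is a convex combination of the last $k$ gradients, so $\|v_r/\kappa-g_r\|_1\le L\alpha k$. Apply Lemma~\ref{lem:key} with $v=-v_r^\ell$. Since $V_r^\ell\succeq\beta^{2k}V_{r-k}^\ell$, Lemma~\ref{lem:psi}(i) gives
\[
\ip{v_r}{\bar u_r}\ge\Psi_r-\beta^k\Psi_{r-k}-C_1w\|v_r\|_1-b_r .
\]
Dividing by $\kappa$,
\begin{equation}\label{eq:work}
\ip{g_r}{\bar u_r}\ge\frac{\Psi_r-\beta^k\Psi_{r-k}}{\kappa}-C_1w\|g_r\|_1-\frac{Cs}{n}-2nb_r .
\end{equation}
The first term on the right, summed over $k\le r\le t$, is at least $\sum_{r\le t}\Psi_r-\kappa^{-1}\sum_{r<k}\Psi_r$.

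For the initial steps $r\le k$, we have $\|g_r\|_1\le\Gamma:=\sqrt{2L\Delta}+L\alpha k$. Hence $\Psi_r\le\kappa\Gamma$ and $f(\bar\theta_r)-\inf f\le\Delta+\alpha k\Gamma$, where
\[
\alpha k\Gamma\le\Delta+2L(\alpha k)^2\lesssim\alpha Nw\eps .
\]
This proves \eqref{eq:energy} for $t<k$. For $t\ge k$, insert \eqref{eq:work} in \eqref{eq:descent}, sum over $k\le r\le t$, and take expectations.

The bound $\mathcal M\le\cG$ follows from the definition of $\mu_t$. Next we use the inequality $\ip{g_r}{u_{i,r}}\ge\|g_r\|_1-2\|g_r-m_{i,r}\|_1$, as in \citet{cm}. With \eqref{eq:descent} and \eqref{eq:lag}, it gives the crude bound
\[
\cG\lesssim\Delta/(\alpha N)+H+\eps+s\lesssim s .
\]
Finally, Cauchy--Schwarz and Lemma~\ref{lem:psi}(ii) give
\[
\mathcal M^2\lesssim(\mathcal M+s)\cdot\frac1N\sum_{t\le N}\E\Psi_t\lesssim sw(\eps+\cG)=\eps(\eps+\cG).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

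Let $\eta=\sqrt{\eps(\eps+\cG)}\ge\eps$. For parts (a) and (b) it suffices to prove $\cG\lesssim\eta$.

\smallskip\noindent\textbf{Part (a).}
Here $H=\eps$. By \eqref{eq:lag} and Lemma~\ref{lem:energy}, $\cG\le\mathcal M+4\eps\lesssim\eta$.

\smallskip\noindent\textbf{Part (b).}
Here $H=s/\Lambda$, so \eqref{eq:lag} is too weak. Let $p_t=g_t/\max\{|g_t|,\eta\}$, which is the projection of $g_t/\eta$ on the unit ball. Then $\ip{p_t}{g_t}\ge|g_t|-\eta$. Because there is only one layer,
\[
|p_{t+1}-p_t|\le L\alpha|\bar u_t|/\eta .
\]
Using $ag_t=\mu_t-\beta\mu_{t-1}$ and summing by parts,
\[
a\sum_{t\le N}\ip{p_t}{g_t}=\ip{p_N}{\mu_N}+\sum_{t<N}\ip{p_t-\beta p_{t+1}}{\mu_t}.
\]
Dividing by $aN$ gives
\[
\cG\le\eta+\frac{\E|\mu_N|}{aN}+\mathcal M+\frac H\eta\cdot\frac1N\sum_{t\le N}\E\big[|\bar u_t||\mu_t|\big].
\]
We know that $\mathcal M\lesssim\eta$. By \eqref{eq:speed} and Lemma~\ref{lem:energy}, the last term is $\lesssim H\Lambda w(\eps+\cG)/\eta=\eta$. By \eqref{eq:energy},
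\[
\E|\mu_N|\le\max_{t\le N}\sqrt{2L\,\E[f(\bar\theta_t)-\inf f]}\lesssim\sqrt{aNHw(\eps+\cG)}\le\sqrt{aN}\,\eta .
\]
Since $aN\ge1/2$, we conclude that $\cG\lesssim\eta$.

\smallskip\noindent\textbf{Part (c).}
Let $d_t^\ell=\bar u_t^\ell/|\bar u_t^\ell|$. Suppose first that $\Psi_t^\ell>2(C_1w|\mu_t^\ell|+b_t^\ell+s_\ell/n)$. Then \eqref{eq:inner} and \eqref{eq:speed} give $\ip{\mu_t^\ell}{d_t^\ell}\ge c|\mu_t^\ell|/\Lambda$.

In the opposite case we use Lemma~\ref{lem:psi}(ii). Since $w$ is small for $n\ge n_0$, solving the resulting quadratic inequality gives
\[
|\mu_t^\ell|\lesssim s_\ell w+b_t^\ell+\sqrt{s_\ell b_t^\ell}.
\]
The right side, summed over the layers, has expectation $\lesssim sw=\eps$. Together, the two cases give
\[
\E\ip{\mu_t}{d_t}\ge c\,\E\|\mu_t\|_1/\Lambda-C_q\eps .
\]
Combine this with \eqref{eq:lag}, where $H=\eps$, and with \eqref{eq:descent} for $d_t$ in place of $\bar u_t$. We obtain $\cG\lesssim\Lambda(\Delta/(\alpha N)+\eps)\lesssim\Lambda\eps$. \qed

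\section{Lower Bounds}\label{app:lower}

Put $\lambda=K\eps/L$ for a large absolute constant $K$. By the hypothesis on $\eps$, we may assume that $\eps\lambda$ is as small a constant fraction of $\Delta$ as we need. All instances start at the origin. We call an instance \emph{hard} if it satisfies Assumption~\ref{as:smooth} and has $\cG\ge c\eps$. Extra layers with zero gradient and zero noise can be added freely.

For $\tau\ge0$, define the \emph{tilt} $H_\tau:\R\to\R$ by $H_\tau(0)=0$ and
\[
H_\tau'(y)=-\tau\min\big\{1,\,(1-(y-\alpha N)/\lambda)_+\big\}.
\]
Its slope is $-\tau$ at every reachable point, its derivative is $\tau/\lambda$-Lipschitz, and $\inf H_\tau\ge-\tau(\alpha N+\lambda)$. Define the \emph{ramp} $R$ by $R'(x)=\eps\min\{1,(1+x/\lambda)_+\}$. Its slope is $\eps$ for $x\ge0$, and $R(0)-\inf R\le\eps\lambda$.

Two ranges of $\alpha$ have noiseless one-dimensional hard instances. If $\alpha N\le\Delta/(2\eps)$, take $f=H_\eps$. If $\alpha\ge\lambda$, choose $\lambda'\in[\eps/L,2\eps/L]$ such that $\alpha$ is a multiple of $2\pi\lambda'$, and take $f(x)=-\eps\lambda'\sin(x/\lambda')$. In both cases $f'=-\eps$ at every iterate. From now on we assume
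\begin{equation}\label{eq:range}
\alpha\le\lambda,\qquad\alpha N\ge\Delta/(2\eps)\ge100\lambda .
\end{equation}

In Lemmas~\ref{lem:rotate} and~\ref{lem:feedback}, the noise is a random sign times a vector that we specify at the finitely many reachable points. These vectors are the gradients of a sum of smooth bumps with small disjoint supports. Thus the instances have the form \eqref{eq:opt}. The bumps increase $\sigma$ by at most a constant factor, which we absorb in the constants.

\subsection{Intermediary Lemmas}

\begin{lem}[Skewed noise]\label{lem:skew}
There is a one-dimensional instance, hard for both variants, whose noise has variance at most $900\eps^2/a$ and magnitude at most $300\eps/a$.
\end{lem}

\begin{proof}
Take $f=R$ and the additive noise $3\eps(B/p-1)$, where $B$ is Bernoulli with mean $p=a/100$. For each client,
\[
m_t\le-2\eps(1-\beta^t)+\frac{3\eps a}{p}\sum_{r\le t}\beta^{t-r}B_r .
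\]
The probability that $B_r=1$ in one of the last $\lceil4/a\rceil$ steps is at most $0.05$. The older terms have total mean at most $3\eps e^{-4}(1-\beta^t)$. Hence $\PP(m_t\ge0)\le0.05+1.5e^{-4}\le0.08$.

In Algorithm~\ref{alg}, $x_t<0$ requires that more than half of all earlier momenta be nonnegative. By Markov's inequality this has probability at most $0.16$. In the renormalized variant, each step fails to go right with probability at most $0.16$, so $\PP(x_t<0)\le0.32$. In both cases $\cG\ge\eps/2$.
\end{proof}

\begin{lem}[Long memory]\label{lem:wash}
If $N\le cL\Delta/(a\eps^2)$, there is a noiseless one-dimensional instance that is hard for both variants.
\end{lem}

\begin{proof}
Let $\vartheta=\alpha/\lambda\le1$ and $\tau=2\eps\min\{1,\pi a/\vartheta\}$. Take
\[
f(x)=H_\tau(x)+\eps\lambda\cos\big((x+\alpha/2)/\lambda\big).
\]
This function is $L$-smooth, and $f(0)-\inf f\le2\pi a\eps\lambda N+4\eps\lambda\le\Delta$.

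We show by induction that $x_t=(t-1)\alpha$. Along this path $f'(x_r)=-\tau-\eps\sin((r-\frac12)\vartheta)$. The partial sums
\[
P_t=\sum_{r\le t}\sin\big((r-\tfrac12)\vartheta\big)=\frac{\sin^2(t\vartheta/2)}{\sin(\vartheta/2)}
\]
lie in $[0,\pi/\vartheta]$. Summation by parts gives
\[
\sum_{r\le t}\beta^{t-r}\sin\big((r-\tfrac12)\vartheta\big)=P_t-a\sum_{r<t}\beta^{t-1-r}P_r\ge-(1-\beta^t)\pi/\vartheta .
\]
The same sum is also at least $-(1-\beta^t)/a$. Thus $m_t\le-(1-\beta^t)\tau/2<0$, which completes the induction. By \eqref{eq:range}, the sine exceeds $1/2$ on a constant fraction of the steps.
\end{proof}

The next lemma is the one that separates two layers from one.

\begin{lem}[A fast layer and a slow layer]\label{lem:rotate}
If $N\le c\,(L\Delta\sigma/\eps^3)\sqrt{\min\{N,1/a\}}$, there is a two-layer instance, hard for Algorithm~\ref{alg}, with noise bounded by $\sigma$.
\end{lem}

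\begin{proof}
The second layer is a scalar $y$ and has no noise. The first layer has a coordinate $x_j$ for each integer $j$ with $\alpha N/2+\lambda\le j\lambda\le\alpha N+\lambda$. It also has $N$ coordinates on which $f$ does not depend. At $y=(t-1)\alpha$, the noise is $\pm\sigma$ in the $t$-th of these extra coordinates.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Take
\[
f=H_\tau(y)+2\eps\lambda\sum_j\sin\Big(\frac{x_j}{2\lambda}\Big)\psi\Big(\frac y\lambda-j\Big),
\qquad \tau=C\eps\min\Big\{1,\frac{a\eps\lambda}{\alpha\varsigma}\Big\},
\]
where $\varsigma=a\sigma\sqrt{\min\{N,1/a\}}$. At most two terms of the sum are active at any point, so $f$ is $L$-smooth when $K$ is large. By the hypothesis on $N$,
\[
f(0)-\inf f\le C\eps\lambda+Ca\eps^2\lambda N/\varsigma\le\Delta .
\]

We show by induction that $y_t=(t-1)\alpha$. Call $j$ \emph{active} at step $t$ if $|y_t/\lambda-j|<1$. Each $j$ is active for at most $3\lambda/\alpha$ consecutive steps, all later than $N/2$. Before these steps, $x_j$ and its momentum are zero. During them, the momentum of $x_j$ has magnitude at most $3a\eps\lambda/\alpha$.

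The noise vectors are orthogonal. For $t>N/2$, every client's first-layer momentum therefore has norm at least $a\sigma(\sum_{0\le r<t}\beta^{2r})^{1/2}\ge c\varsigma$. While $j$ is active, it follows that
\[
|x_j|\le2\lambda\min\Big\{1,\frac{3a\eps\lambda}{c\alpha\varsigma}\Big\}.
\]
If the constant in $\tau$ is large, the sum contributes at most $\tau/2$ to $\partial_yf$. Thus $\partial_yf<0$ at every step, which completes the induction.

Once $y_t\ge\alpha N/2+2\lambda$, some $j$ has $\psi(y_t/\lambda-j)=1$, and then $\partial_{x_j}f\ge\eps\cos1$. By \eqref{eq:range}, this covers at least $N/4$ steps.
\end{proof}

The last lemma uses the following theorem of \citet{bentkus}. Let $X_j\in\R^2$ be independent and centered, and let their sum have identity covariance. Then, on every convex set, the law of the sum differs from the standard Gaussian law by at most $C\sum_j\E|X_j|^3$. We also use its one-dimensional case, the Berry--Esseen theorem.

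\begin{lem}[Feedback through the noise law]\label{lem:feedback}
Suppose that $n\ge n_0$, $Cn\Lambda^2\eps^2/\sigma^2\le a\le300/n^2$ and $aN\ge C\Lambda^3$. Then there is a two-layer instance, hard for Algorithm~\ref{alg}, with noise bounded by $\sigma$.
\end{lem}

\begin{proof}
\emph{Construction.}
The first layer is a scalar $x$, and the second is $(y,v_1,\dots,v_N)$. Take $f=R(x)+H_\eta(y)$, where $\eta>0$ is so small that Assumption~\ref{as:smooth} holds and $\eta\le\sigma/2$. Each sample $\xi_{i,t}$ is a uniform sign. At step $t$, the noise is $\eta\xi_{i,t}$ in the coordinate $v_t$ and $\frac\sigma2I_t\xi_{i,t}$ in the coordinate $x$, where $I_t\in\{0,1\}$ is specified below.

The second-layer momentum has a deterministic norm, which is the same for all clients. Hence $y$ is a deterministic, strictly increasing function of $t$. At any time $t>r$, the coordinate $v_r$ is a known nonzero multiple of $\sum_i\xi_{i,r}$. The current model thus determines $t$ and all these sums. We may let $I_t$ be any function of them, and the noise law is still a function of the model alone.

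Let $k=\lceil1/a\rceil$ and $J=\lceil4\Lambda\rceil$. Divide time into \emph{cycles}, each made of $J$ \emph{blocks} of $k$ steps. In a cycle, let $X$ be the sum of all $\xi_{i,r}$ over the clients and the first block. Set $I_r=0$ throughout the second block if $X<0$, and $I_r=1$ in every other case. The effect is to preserve a chance imbalance of the momenta when it points uphill.

\smallskip\emph{Separating the cycles.}
Put $s=\sigma\sqrt a/2$. The first-layer momentum is $\mu_t+z_{i,t}$, where $0\le\mu_t\le\eps$ and $z_{i,t}=\frac{a\sigma}2\sum_{r\le t}\beta^{t-r}I_r\xi_{i,r}$. Define $\tilde z_{i,t}$ by replacing $I_r$ with $1$ in the previous cycle and with $0$ in all older cycles. The altered terms are martingale differences with lag at least $(J-2)k$. Hence $\E|z_{i,t}-\tilde z_{i,t}|^2\le s^2n^{-8}$.

Write $\tilde z_{i,t}=Z+\one\{X\ge0\}Y$. Here $Y$ collects the terms of the current second block, taken with $I_r=1$, and $Z$ collects the rest. Both are sums of client $i$'s signs with deterministic coefficients of size at most $s\sqrt a$. They are independent, and $c\min\{1,at\}s^2\le\Var Z\le s^2$.

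The first-layer direction satisfies $u_{i,t}\le\sign\tilde z_{i,t}+E_{i,t}$, where
\[
E_{i,t}=2\cdot\one\{|\tilde z_{i,t}|\le\eps+s/n^2\}+2\cdot\one\{|z_{i,t}-\tilde z_{i,t}|>s/n^2\}.
\]
The Berry--Esseen theorem for $Z$ and for $Z+Y$, together with Chebyshev's inequality, gives
\begin{equation}\label{eq:rem}
\E E_{i,t}\le\frac{C(\eps/s+1/n)}{\sqrt{\min\{1,at\}}}.
\end{equation}

\smallskip\emph{The drift.}
Flipping all signs preserves the joint law of the samples. Therefore
\[
\E\sign\tilde z_{i,t}=-\tfrac12\big(\E[\sign X\sign Z]-\E[\sign X\sign(Z+Y)]\big).
\]
In the first block $Y=0$, and this vanishes. For later $t$, let $\rho$ and $\rho'$ be the correlations of $X$ with $Z$ and with $Z+Y$. Then
\[
0\le\rho\le n^{-1/2},\qquad\rho'=\rho\sqrt{\Var Z/(\Var Z+\Var Y)} .
\]
After either pair is standardized, every summand has norm $O(\sqrt a)$. Bentkus's theorem and the Gaussian arcsine formula give
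\[
\E\sign\tilde z_{i,t}\le-\tfrac1\pi(\arcsin\rho-\arcsin\rho')+C/n .
\]
In the third block, $\rho\ge c/\sqrt n$ and $\Var Y\ge cs^2$, so $\rho-\rho'\ge c/\sqrt n$. Let $U$ be the sum of $\frac1n\sum_i\sign\tilde z_{i,t}$ over one cycle. For $n\ge n_0$,
\[
\E U\le-ck/\sqrt n+CJk/n\le-c_1k/\sqrt n
\]
with an absolute constant $c_1>0$.

\smallskip\emph{The fluctuation.}
The quantity $\frac1n\sum_i\sign\tilde z_{i,t}$ equals one of two averages of independent symmetric signs. Its second moment is therefore at most $2/n$. So the sum over a full or partial cycle has $L^2$ norm at most $Jk\sqrt{2/n}$. Sums over cycles that are not adjacent are independent.

Suppose that $M\ge1$ full cycles precede step $t$. Then
\[
-x_t/\alpha\le-c_1Mk/\sqrt n+\mathcal E,
\]
where $\mathcal E$ collects the centered cycle sums, the partial cycle and the terms $E_{i,r}$. By the last paragraph and \eqref{eq:rem},
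\[
\E|\mathcal E|\le C\sqrt M\,Jk/\sqrt n+CMJk(\eps/s+1/n).
\]
If $M\ge CJ^2$, our hypotheses on $a$ and $n$ make this at most $c_1Mk/(2\sqrt n)$. Markov's inequality then gives $\PP(x_t\ge0)\ge1/2$. Since $aN\ge C\Lambda^3$, this applies to every $t\ge N/2$, and so $\cG\ge\eps/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We may assume \eqref{eq:range}.

\smallskip\noindent\textbf{Part (a).}
If $a\ge300\eps/\sigma$, apply Lemma~\ref{lem:skew}. Otherwise $a\le300/n^2$. If the other hypotheses of Lemma~\ref{lem:feedback} hold, apply that lemma. Two cases remain. Put $Q=L\Delta\sigma/\eps^3\ge\sigma/\eps$, so that the hypothesis on $N$ reads
\[
N\le\frac{cQ\sigma}{\eps\Lambda\sqrt n}.
\]
\begin{itemize}
\item If $aN<C\Lambda^3$, then $\min\{N,1/a\}\ge N/(C\Lambda^3)$. Also $N\le cQ^2/(\Lambda\sqrt n)$, and $\Lambda\sqrt n$ is at least a constant multiple of $\Lambda^3$.
\item If $aN\ge C\Lambda^3$ and $a<Cn\Lambda^2\eps^2/\sigma^2$, then $\min\{N,1/a\}=1/a\ge\sigma^2/(Cn\Lambda^2\eps^2)$.
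\end{itemize}
In both cases $N/\sqrt{\min\{N,1/a\}}$ is at most a small multiple of $Q$ once $c$ is small. Lemma~\ref{lem:rotate} then applies.

\smallskip\noindent\textbf{Part (b).}
If $a\ge900\eps^2/\sigma^2$, apply Lemma~\ref{lem:skew}. Otherwise $N\le cN_0\le900c\,L\Delta/(a\eps^2)$, and Lemma~\ref{lem:wash} applies. \qed

\end{document}
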